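# Clustering Without Orthogonality: Sharp Rounding of Cluster-NMF for Nonnegative Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonnegative matrix factorizations become clustering problems when one factor is required to be orthogonal, but they are usually computed without that constraint. We determine what remains of the equivalence for Cluster-NMF, $X\approx XGG^T$ with $G\in\mathbb R_+^{n\times k}$, when the kernel $X^TX$ is entrywise nonnegative. Any such factorization with relative squared error $\varepsilon<1$ can be rounded in polynomial time to an orthogonal one, that is, to a hard clustering around $k$ rays. The clustering has relative squared error at most $\varepsilon+\sqrt{k\varepsilon}$, and the energy it explains is smaller by a factor of at most $O(1+(k\varepsilon)^{1/3})$. The combined bound has optimal order for all $k\ge2$ and $\varepsilon\le1/2$, and the worst-case relaxation gap in explained energy is $\Theta(k^{1/3})$. For arbitrary mixed-sign data the gap is instead $(1+o(1))k/(2\ln k)$. For Convex-NMF on linearly independent data with a sufficiently flat spectrum, we also prove a bound of optimal order on an $L_1/L_2$ measure of the sparsity of optimal solutions.

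**Index Terms**

Nonnegative Matrix Factorization, Projective NMF, Clustering, Relaxation Gap, Sparsity

## I. Introduction

Clustering is one of the main uses of nonnegative matrix factorization (NMF) [1]. The usual justification is that a nonnegative matrix with orthogonal columns has at most one nonzero entry in each row, and so encodes a partition [2], [3]. Ding, Li and Jordan [4] introduced Semi-NMF, Convex-NMF and Cluster-NMF, and showed that all three reduce to a problem of K-means type when $G^TG=I$. Without this constraint they regarded the models as soft versions of K-means. They also argued that a slowly decaying spectrum makes the Convex-NMF factors sparse.

This leaves open the question on which the clustering interpretation depends: if a factorization fits the data well but is not orthogonal, must it lead to a good clustering?

Several lines of work bear on the question. Qualitative arguments that clustering survives the removal of orthogonality appear in [2], [5]. For nonnegative data, Cluster-NMF is projective NMF [6], [7] applied to $X^T$, whose factors are often observed to be nearly orthogonal. The orthogonal problem itself is a weighted form of spherical K-means [8] and has approximation algorithms [9], [10], [11], all of which keep the constraint. Error bounds for nonnegative orthonormal matrices [12], [13] show how to round a matrix that nearly satisfies the constraint, but they start from the constraint violation rather than the quality of the fit. On the negative side, Semi-NMF with $k$ factors can reproduce the SVD of rank $k-1$ [14], so its fit need not reflect any clusters.

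We answer the question for Cluster-NMF, up to absolute constants, when $X^TX$ is entrywise nonnegative. This covers all nonnegative data, as well as mixed-sign data under a Gaussian kernel. We assume no generative model, and $G$ need not be optimal or stationary. The answer is governed by the product $k\varepsilon$, where $\varepsilon$ is the relative squared error. A small error forces a nearly exact hard clustering precisely when $k\varepsilon$ is small. Beyond that point the worst-case loss in explained energy grows as $(k\varepsilon)^{1/3}$, for $\varepsilon\le 1/2$. To our knowledge these are the first matching upper and lower bounds of this kind for Cluster-NMF or projective NMF. No analogous theorem holds for NMF, Semi-NMF or Convex-NMF, which can fit exactly data on which every hard clustering is poor.

Section II defines the two problems. Section III gives the rounding algorithm, its analysis and the matching examples. Section IV proves a quantitative form of the sparsity claim of [4] for nearly flat spectra. Section V treats diffuse residuals, untied factors, mixed signs and posterior probabilities, and Section VI concludes.

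## II. Hard Clustering and Cluster-NMF

Let $X=(\mathbf x_1,\dots,\mathbf x_n)\in\mathbb R^{p\times n}$ be nonzero and let $K=X^TX$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, and $t_+=\max(t,0)$. Inequalities between matrices are entrywise. We repeatedly use the fact that

$$K\ge0,\quad 0\le A\le B\quad\Longrightarrow\quad\|XA\|\le\|XB\|.\tag{1}$$

### A. Hard clustering

Let $U$ be a set of at most $k$ unit vectors. Assign each point to the nearest ray spanned by a member of $U$, and project it onto that ray. Define

$$s_i=\max_{\mathbf u\in U}(\mathbf u^T\mathbf x_i)_+,\qquad h(U)=\|\mathbf s\|^2,\qquad \eta(U)=1-\frac{h(U)}{\|X\|^2}.\tag{2}$$

Thus $h$ is the explained energy and $\eta$ is the relative error. Let $\eta_k(X)=\min_U\eta(U)$.

Equivalently, $\eta_k(X)$ is the minimum of $\|X-FG^T\|^2/\|X\|^2$ over all $F$ and all $G\in\mathbb R_+^{n\times k}$ with orthogonal columns. This is the $G$-orthogonal problem of [4, Theorem 10], and it is what we mean by *hard clustering*. It differs from ordinary K-means in allowing each point its own scale [8]. For nonnegative data its error is within a factor of two of weighted K-means on the normalized points [10].

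### B. Cluster-NMF

For $G\in\mathbb R_+^{n\times k}$ define

$$\varepsilon(G)=\frac{\|X-XGG^T\|^2}{\|X\|^2},\qquad\varepsilon_k(X)=\inf_{G\ge0}\varepsilon(G).\tag{3}$$

If the nonzero columns of $G$ are orthonormal, an optimal $F$ is $XG$. Hence $\varepsilon_k\le\eta_k$, and our aim is an inequality in the other direction. Convex-NMF is the untied model $X\approx XWG^T$ with $W,G\in\mathbb R_+^{n\times k}$.

### C. An Illustration

Take $k=2$ and

$$X=\begin{pmatrix}1&0&0.1\\0&1&0.1\end{pmatrix},\qquad G=X^T/\sqrt{1.01}.$$

This factorization shares the third point between two clusters and has $\varepsilon\approx0.000098$. The best hard clustering gives that point to one side and has $\eta_2\approx0.0049$, about fifty times larger. Theorem 1 below gives the bound $0.0141$. With many clusters the sharing can be spread over many pairs, which makes it cheaper still for Cluster-NMF. This is the source of the dependence on $k$.

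## III. Algorithm and Analysis

### A. Algorithm for rounding

The input is $X$ with $K\ge0$, together with $G\in\mathbb R_+^{n\times k}$ with $\varepsilon(G)<1$.

(R0) Multiply $G$ by the positive scalar that minimizes $\varepsilon(G)$. With $Z=GG^T$ and $R=X-XZ$, we then have $\langle R,XZ\rangle=0$, so that

$$a:=\|XG\|^2=\|XZ\|^2=\|X\|^2-\|R\|^2>0.\tag{4}$$

Let $U$ consist of the normalized nonzero columns of $XG$.

(R1) Compute $\mathbf s$ and $h$ from Eq. (2). Stop if $a\le2^{12}h$. Otherwise form the $k+k^2$ nonnegative *test vectors* constructed in Proposition 4.

(R2) Stop if every test vector $\mathbf g$ satisfies

$$\|X\mathbf g\|\le\mathbf s^T\mathbf g+\sqrt{2h/k}\,\|\mathbf g\|.\tag{5}$$

Otherwise add $X\mathbf g/\|X\mathbf g\|$ to $U$ for one violating $\mathbf g$. If $U$ now has $k+1$ members, remove the one whose cluster contributes least to $h(U)$. Return to (R1).

Step (R2) is an exchange step of the kind used in local search for K-means [15]. A round takes $O(n^2k+npk^2)$ arithmetic operations, counting square roots. All directions are combinations of data points, so the algorithm can also be run from $K$ alone.

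**Theorem 1:** Let $K\ge0$, $G\in\mathbb R_+^{n\times k}$ and $\varepsilon=\varepsilon(G)<1$. The algorithm stops after at most $1+(k+2)\ln k$ exchanges, and the error $\eta$ of its output satisfies

$$\text{(A)}\quad\eta\le\varepsilon+\sqrt{k\varepsilon(1-\eta)},\qquad\qquad\text{(B)}\quad1-\eta\ge\frac{2^{-13}(1-\varepsilon)}{\max(1,k\varepsilon)^{1/3}}.$$

Inequality (A) already holds after Step (R0).

**Proof.** Both inequalities become stronger as $\varepsilon$ decreases, so we may assume that $G$ is scaled as in (R0). Then $a=(1-\varepsilon)\|X\|^2$.

Proposition 2 below, with $W=G$, gives $a\le h+\sqrt{kh}\,\|R\|$ after (R0). Dividing by $\|X\|^2$ gives (A). Proposition 3 bounds the number of exchanges and shows that they increase $h$, so (A) is preserved. If the algorithm stops in (R1), then (B) is immediate. If it stops in (R2), then (B) follows from Proposition 4. □

We state the first proposition for untied factors, for use in Section V. Its proof adapts the classical Schur test for the norm of a nonnegative matrix.

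**Proposition 2:** Let $K\ge0$ and $W,G\in\mathbb R_+^{n\times k}$. Put

$$\rho=\max\{\|X-XWG^T\|_2,\ \|X-XGW^T\|_2\}.$$

Let $h$ be the larger of the energies explained by the normalized nonzero columns of $XW$ and by those of $XG$. Then

$$\langle XW,XG\rangle\le h+\rho\sqrt{Nh},\tag{6}$$

where $N=k$ if $W=G$, and $N=2k$ otherwise.

**Proof.** Let $J$ be the set of indices $j$ for which $X\mathbf w_j$ and $X\mathbf g_j$ are both nonzero. Only these contribute to the left side, and we may assume that $J$ is nonempty.

Normalizing these columns gives at most $N$ unit vectors with nonnegative inner products. Every convex combination of them has norm at least $N^{-1/2}$. Let $\mathbf z$ be the unit vector in the direction of the shortest convex combination. By minimality, $\mathbf z$ has inner product at least $N^{-1/2}$ with each of the unit vectors. Also $\mathbf c=X^T\mathbf z\ge0$, because $\mathbf z$ is a nonnegative combination of data points.

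Replacing $(\mathbf w_j,\mathbf g_j)$ by $(t\mathbf w_j,\mathbf g_j/t)$ with $t>0$ changes nothing in the statement. We may therefore assume that $\mathbf c^T\mathbf w_j=\mathbf c^T\mathbf g_j=:\psi_j>0$ for $j\in J$. Set

$$\phi_j=\|X\mathbf g_j\|,\qquad b=\sum_{j\in J}\phi_j^2,\qquad\mathbf v=\sum_{j\in J}\phi_j\mathbf g_j,\qquad\mathbf q=\sum_{j\in J}\psi_j\mathbf g_j.$$

Since $\phi_j\le\sqrt N\psi_j$, we have $0\le\mathbf v\le\sqrt N\mathbf q$. Since $\mathbf q\le GW^T\mathbf c=\mathbf c-(X-XWG^T)^T\mathbf z$, we have $\|(\mathbf q-\mathbf c)_+\|\le\rho$.

By the Cauchy–Schwarz inequality, $v_i^2\le q_i\sum_{j\in J}G_{ij}\phi_j^2/\psi_j$. Summing over the indices with $q_i>0$ gives $\sum_ic_iv_i^2/q_i\le b$. Thus

$$\|\mathbf v\|^2=\sum_i\frac{c_iv_i^2}{q_i}+\sum_i\frac{(q_i-c_i)v_i^2}{q_i}\le b+\rho\sqrt N\,\|\mathbf v\|.\tag{7}$$

Let $\mathbf s$ be given by Eq. (2) for the normalized nonzero columns $\mathbf u_j$ of $XG$. Then $\phi_j=\sum_iG_{ij}\mathbf u_j^T\mathbf x_i\le\mathbf s^T\mathbf g_j$, and hence $b\le\mathbf s^T\mathbf v\le\sqrt h\,\|\mathbf v\|$. Multiplying Eq. (7) by $b/\|\mathbf v\|^2$ gives $b\le h+\rho\sqrt{Nh}$.

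By symmetry, the same bound holds for $b'=\sum_{j\in J}\|X\mathbf w_j\|^2$. Finally, $\langle XW,XG\rangle\le\sqrt{bb'}$. □

**Proposition 3:** After (R0) we have $h\ge a/k$. Each exchange multiplies $h$ by at least $(k+2)/(k+1)$, and there are at most $1+(k+2)\ln k$ exchanges.

**Proof.** Let $F=XG$. As above, $\|\mathbf f_j\|\le\mathbf s^T\mathbf g_j\le\sqrt h\,\|\mathbf g_j\|$ after (R0). Since $F^TF\ge0$,

$$a=\langle F^TF,G^TG\rangle\ge\sum_j\|\mathbf f_j\|^2\|\mathbf g_j\|^2\ge\frac1h\sum_j\|\mathbf f_j\|^4\ge\frac{a^2}{kh}.$$

Now suppose that $\mathbf g\ge0$ violates Eq. (5), and let $\mathbf u=X\mathbf g/\|X\mathbf g\|$. From

$$\|X\mathbf g\|=\mathbf g^TX^T\mathbf u\le\mathbf s^T\mathbf g+\|\mathbf g\|\,\|(X^T\mathbf u-\mathbf s)_+\|$$

we obtain $\|(X^T\mathbf u-\mathbf s)_+\|^2>2h/k$. Because $t^2-s_i^2\ge(t-s_i)^2$ for $t\ge s_i$, adding $\mathbf u$ increases $h$ by more than $2h/k$. Removing the weakest of $k+1$ directions loses at most a fraction $1/(k+1)$ of the new total. The net factor is at least $(1+2/k)\,k/(k+1)=(k+2)/(k+1)$.

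The logarithm of this factor is at least $1/(k+2)$, and exchanges occur only while $h<a$. The bound on their number follows. □

The next proposition is the main step. If Cluster-NMF explains much more energy than the current clustering, then points must be shared among many columns of $G$. The pairwise products of those columns supply new candidate clusters. If no candidate helps, the sharing must produce a large residual.

**Proposition 4:** Let $K\ge0$, let $G\ge0$ satisfy Eq. (4), and suppose that $a>2^{12}h>0$. From $G$, $a$ and $\mathbf s$ one can construct $k+k^2$ nonnegative vectors such that, if all of them satisfy Eq. (5), then

$$a/h\le2^{13}\,(k\,\varepsilon(G))^{1/3}.$$

**Proof.** Scale $X$ so that $h=\|\mathbf s\|^2=1$. Then $\sqrt a>64$. If all columns of a matrix $A$ satisfy Eq. (5), the triangle inequality gives

$$\|XA\|\le\|A^T\mathbf s\|+\sqrt{2/k}\,\|A\|.\tag{8}$$

We first set some entries of $G$ to zero, producing $G\ge G_1\ge G_2\ge G_3\ge0$.

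*Step 1: bounding the Frobenius norm.* Let $G_1$ retain the entries of $G$ for which $(ZG)_{ij}\le64G_{ij}$. The matrix $G-G_1$ is bounded by both $G$ and $ZG/64$. Since $K\ge0$,

$$\|X(G-G_1)\|^2\le\tfrac1{64}\mathrm{Tr}(G^TKZG)=\tfrac1{64}\|XZ\|^2=\tfrac a{64}.\tag{9}$$

We have $(ZG)_{ij}\ge G_{ij}\|\mathbf g_j\|^2$, so every column of $G_1$ has squared norm at most $64$. For $Z_1=G_1G_1^T$ it follows that

$$\|G_1\|^2\le64k,\qquad\|Z_1\|^2=\langle G_1,Z_1G_1\rangle\le\langle G_1,ZG\rangle\le64\|G_1\|^2\le2^{12}k.\tag{10}$$

*Step 2: removing points with little overlap.* We use a weighted form of the peeling procedure for dense subgraphs [16]. Put $\Lambda=a/512>8$ and start with $S=\{1,\dots,n\}$. While some $i\in S$ satisfies

$$\sum_{i'\in S}(Z_1)_{ii'}s_{i'}\le\Lambda s_i,$$

remove that $i$ from $S$. Let $G_2$ retain the rows of $G_1$ indexed by the final set $S$. Charging each pair of removed indices to the one removed first, we get

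$$\|(G_1-G_2)^T\mathbf s\|^2=\sum_{i,i'\notin S}s_i(Z_1)_{ii'}s_{i'}\le2\Lambda=\frac a{256}.\tag{11}$$

Define $\boldsymbol\tau=G_2^T\mathbf s$ and $\mathbf q=G_2\boldsymbol\tau$. By the stopping rule,

$$q_i>\Lambda s_i\quad(i\in S),\qquad q_i=0\quad(i\notin S).\tag{12}$$

*Step 3: removing weak columns and large entries.* Put $\theta=\sqrt a/(16\sqrt k)$. In $G_2$, set to zero every column with $\tau_j<\theta$, and then every entry $(i,j)$ exceeding $64s_i/\theta$. Call the result $G_3$.

A column removed by the first operation has inner product less than $\theta$ with $\mathbf s$. The part of column $j$ removed by the second has inner product at most $(\theta/64)\sum_i(G_1)_{ij}^2\le\theta$ with $\mathbf s$. Together with Eq. (11), this shows that $A=G_1-G_3\ge0$ satisfies

$$\|A^T\mathbf s\|\le\sqrt a/16+2\theta\sqrt k=3\sqrt a/16.$$

The columns of $A$ are the first $k$ test vectors. Eqs. (8) and (10) give $\|XA\|\le3\sqrt a/16+12$. With Eq. (9),

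$$\|XG_3\|\ge\sqrt a-\frac{\sqrt a}8-\frac{3\sqrt a}{16}-12\ge\frac{\sqrt a}2.\tag{13}$$

*Step 4: products of columns.* The other $k^2$ test vectors are the columns of the matrix $B$ defined by

$$B_{i,(j,\ell)}=(G_3)_{ij}(G_3)_{i\ell}/q_i\qquad(i\in S),$$

with zero rows outside $S$. Put $Z_3=G_3G_3^T$. For $i,i'\in S$ we have $(BB^T)_{ii'}=(Z_3)_{ii'}^2/(q_iq_{i'})$. Eq. (13) and the Cauchy–Schwarz inequality with the nonnegative weights $K_{ii'}$ give

$$\frac a4\le\sum_{i,i'\in S}K_{ii'}(Z_3)_{ii'}\le\|X\mathbf q\|\,\|XB\|.\tag{14}$$

We bound $\|XB\|$ using Eq. (8). By Eqs. (10) and (12),

$$\|B^T\mathbf s\|\le\|Z_3\|/\Lambda\le2^{15}\sqrt k/a.$$

For $i\in S$, row $i$ of $B$ has norm $(Z_3)_{ii}/q_i$. By Step 3,

$$(Z_3)_{ii}\le\frac{64s_i}\theta\sum_j(G_3)_{ij}\le\frac{64s_i}{\theta^2}\sum_j(G_3)_{ij}\tau_j\le\frac{64s_iq_i}{\theta^2}.$$

Hence $\|B\|\le64/\theta^2=2^{14}k/a$, and so $\|XB\|\le2^{16}\sqrt k/a$. Substituting in Eq. (14) yields

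$$a^4\le2^{36}k\,\|X\mathbf q\|^2.\tag{15}$$

*Step 5: comparison with the residual.* Let $\mathbf s_S$ agree with $\mathbf s$ on $S$ and vanish elsewhere. Then $0\le\mathbf q\le Z\mathbf s_S$. By Eq. (12), also $0\le\mathbf q/2\le Z\mathbf s_S-\mathbf s_S$. Eq. (1) gives

$$\|X\mathbf q\|\le\|XZ\mathbf s_S\|\le\sqrt a,\qquad\|X\mathbf q\|\le2\|R\mathbf s_S\|\le2\|R\|.$$

Therefore

$$\|X\mathbf q\|^2\le4\min(a,\|R\|^2)\le\frac{8a\|R\|^2}{a+\|R\|^2}=8a\,\varepsilon(G).$$

Eq. (15) now gives $a^3\le2^{39}k\,\varepsilon(G)$. □

### B. Optimality of the bounds

The ratio of unexplained to explained energy covers both regimes of Theorem 1 at once. Define

$$\Phi(k,\varepsilon)=\sup\left\{\frac{\eta_k(X)}{1-\eta_k(X)}\ :\ X^TX\ge0,\ \varepsilon_k(X)\le\varepsilon\right\},$$

where $X$ may have any dimensions.

**Theorem 5:** For all $k\ge2$ and $0<\varepsilon\le1/2$, with absolute implied constants,

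$$\Phi(k,\varepsilon)=\Theta\Big(\min\{(k\varepsilon)^{1/2},(k\varepsilon)^{1/3}\}\Big),\qquad\sup_{X^TX\ge0}\frac{1-\varepsilon_k(X)}{1-\eta_k(X)}=\Theta(k^{1/3}).$$

The lower bounds hold already for nonnegative $X$.

**Proof.** By continuity and monotonicity, inequalities (A) and (B) hold for $\eta=\eta_k$ and any $\varepsilon\in[\varepsilon_k,1)$.

Let $\varepsilon\le1/2$. If $k\varepsilon\le1$, then (A) gives $\eta\le2\sqrt{k\varepsilon}$ and $1/2\le1-\varepsilon\le2\sqrt{1-\eta}$. Thus $\Phi\le32\sqrt{k\varepsilon}$. If $k\varepsilon\ge1$, then (B) gives $\Phi\le2^{14}(k\varepsilon)^{1/3}$. Inequality (B) also bounds the second supremum by $2^{13}k^{1/3}$.

For $k\varepsilon\le2/9$, the lower bound on $\Phi$ is Proposition 6. For $k\varepsilon\ge2\cdot18^3$, apply Proposition 7 with $d=\lfloor(k\varepsilon/2)^{1/3}\rfloor$. It gives $\varepsilon_k\le\varepsilon$ and $\eta_k/(1-\eta_k)\ge d/9-1\ge d/18$. The range in between follows because $\Phi$ is nondecreasing in $\varepsilon$.

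Taking $\varepsilon=1/2$ gives the lower bound on the second supremum for large $k$. For bounded $k$ it suffices that the ratio is at least one. □

**Proposition 6:** If $k\ge2$ and $0<k\varepsilon\le2/9$, there is $X\ge0$ with $\varepsilon_k(X)\le\varepsilon$ and $\eta_k(X)\ge\sqrt{k\varepsilon}/15$.

**Proof.** Let $m=\lfloor k/2\rfloor$ and choose $t\in(0,1/2]$ with $t/(1+t)=\sqrt{k\varepsilon/2}$. The columns of $X$ are the coordinate vectors $\mathbf e_1,\dots,\mathbf e_{2m}\in\mathbb R^k$ and the $m^2$ mixed points

$$\sqrt{t/m}\,(\mathbf e_j+\mathbf e_{m+\ell}),\qquad1\le j,\ell\le m.$$

If $k$ is odd, add the column $\sqrt{1+t}\,\mathbf e_k$. Then $\|X\|^2=k(1+t)$. The matrix $XX^T$ has eigenvalues $1$ and $1+2t$, and all its other eigenvalues equal $1+t$. For $G=X^T/\sqrt{1+t}$ we obtain

$$\|X-XGG^T\|^2=\frac{(2+2t)t^2}{(1+t)^2},\qquad\varepsilon(G)=\frac{2t^2}{k(1+t)^2}=\varepsilon.$$

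Any two columns of $X$ form an angle of at least $\pi/4$. A ray therefore makes an angle less than $\pi/8$ with at most one column. So in any hard clustering, all but $k$ columns lose at least a fraction $\sin^2(\pi/8)$ of their energy. The $k$ unmixed columns are the longest, and the mixed ones have total energy $2tm$. Since $2m/k\ge2/3$,

$$\eta_k\ge\sin^2(\pi/8)\,\frac{2tm}{k(1+t)}\ge\frac{\sqrt{k\varepsilon}}{15}.\qquad\square$$

In the second family every point is a sum of $d$ parts. Divide $dm$ coordinates into $d$ blocks of size $m$. Let $Y$ have as its columns all $n=m^d$ binary vectors with exactly one $1$ in each block.

Put $\widetilde Y=Y-\mathbf 1\mathbf 1^T/m$ and $\mathbf e=\mathbf 1/\sqrt n\in\mathbb R^n$. Let $\Pi$ be the projection onto the vectors that sum to zero in each block. The blocks of a uniformly random column are independent, which gives $\widetilde Y\widetilde Y^T=(n/m)\Pi$. Thus $P=(m/n)\widetilde Y^T\widetilde Y$ is an orthogonal projection of rank $dm-d$, and $P\mathbf e=0$. For $G_0=\sqrt{m/n}\,Y^T$ we have

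$$G_0G_0^T=P+d\,\mathbf e\mathbf e^T.\tag{16}$$

**Proposition 7:** Let $d$ be an integer with $2\le d\le\sqrt k$, and let $m=\lfloor k/d\rfloor$. Then every unit vector $\mathbf u$ satisfies

$$\sum_i(\mathbf u^T\widetilde{\mathbf y}_i-1)_+^2\le\frac n{2m^2}.\tag{17}$$

Moreover, $\varepsilon_k(Y)\le2d^3/k$ and $1-\eta_k(Y)\le9/d$.

**Proof.** For a uniformly random $i$, write $\mathbf u^T\widetilde{\mathbf y}_i=(\Pi\mathbf u)^T\mathbf y_i=\sum_b\xi_b$, where $\xi_b$ is the selected coordinate of $\Pi\mathbf u$ in block $b$. The $\xi_b$ are independent and have mean zero. They satisfy $\sum_b\xi_b^2\le1$ and $\sum_b\mathbb E\xi_b^2\le1/m$.

Let $Q=\sum_{b<c}\xi_b\xi_c$. Then $(\sum_b\xi_b)^2\le1+2Q$, so $\sum_b\xi_b\le1+|Q|$. Also

$$\mathbb EQ^2=\sum_{b<c}\mathbb E\xi_b^2\,\mathbb E\xi_c^2\le\frac1{2m^2}.$$

This proves Eq. (17).

We have $\mathbf u^T\mathbf y_i\le\mathbf u^T\widetilde{\mathbf y}_i+\sqrt{d/m}$, as well as $d\le m$ and $k\le2dm$. Summing Eq. (17) over any $k$ directions gives

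$$\|\mathbf s\|/\sqrt n\le1+\sqrt{d/m}+\sqrt{k/(2m^2)}\le3.$$

Since $\|Y\|^2=nd$, we obtain $1-\eta_k\le9/d$.

Finally, pad $G_0$ with zero columns so that it has $k$ columns. By Eq. (16), $Y-YG_0G_0^T=(1-d)Y\mathbf e\mathbf e^T$ and $\|Y\mathbf e\|^2=nd/m$. Hence $\varepsilon(G_0)=(d-1)^2/m\le2d^3/k$. □

## IV. Sparsity of Convex-NMF

Section IV of [4] examines the case $X^TX=I$ and infers that slower decay of the spectrum gives sparser Convex-NMF factors. We now prove a quantitative version. Here $X$ and $K$ may have mixed signs, but $X$ must have full column rank, as it does for a Gaussian kernel on distinct points. Let its singular values be $\sigma_1\ge\dots\ge\sigma_n>0$, let $k\le n$, and measure the decay by

$$D=\sum_{j=1}^k\left(\frac{\sigma_j^2}{\sigma_n^2}-1\right).$$

Without changing $WG^T$, normalize the factors so that $\|\mathbf w_j\|=\|\mathbf g_j\|$, setting both columns to zero if either vanishes. Define the membership matrix $M$ and its overlap $\nu$ by

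$$M_{ij}=\sqrt{W_{ij}G_{ij}},\qquad\nu=\frac{\sum_i(\sum_jM_{ij})^2}{\sum_{i,j}M_{ij}^2}.$$

The overlap equals $1$ for a hard clustering, and it equals $d$ if every row has $d$ equal nonzero entries. It is an effective number of memberships per point, and does not count exact zeros.

**Theorem 8:** (A) Let $X$ have full column rank. Suppose that $W,G\in\mathbb R_+^{n\times k}$ satisfy $\|X-XWG^T\|\le\|X-XHH^T\|$ for some $H\in\mathbb R_+^{n\times k}$ with $H^TH=I$, as every global minimizer does. With the normalization above,

$$\|W-G\|^2\le D,\qquad\|M^TM-I\|^2\le D.$$

If also $D\le k/4$, then $\nu\le1+2\sqrt D$.

(B) Let $d\ge2$ divide $k$, with $k\ge400d^2$. There is $X$ of full column rank with $\sigma_1^2/\sigma_n^2=1+100d^2/k$ and $D\le100d^2$, for which every global minimizer has $\nu\ge d/2\ge\sqrt D/20$.

**Proof.** Put $Z=WG^T$ and $\Delta=\|I-Z\|^2-(n-k)$.

(A) Scale $X$ so that $\sigma_n=1$, and let $L=(K-I)^{1/2}$. By the Eckart–Young theorem,

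$$\|X-XZ\|^2=\|I-Z\|^2+\|L-LZ\|^2\ge n-k+\Delta+\|L\|^2-D.$$

Since $HH^T$ is a projection of rank $k$, we have $\|X-XHH^T\|^2\le n-k+\|L\|^2$. Thus $\Delta\le D$, and Lemma 9 below gives the first two bounds.

The off-diagonal entries of $M^TM$ sum to at most $k\sqrt D$. Its trace is at least $k-\sqrt{kD}$, which is at least $k/2$ when $D\le k/4$. This gives the bound on $\nu$.

(B) Take $P$ from Eq. (16) with $m=k/d\ge800$. Let $\delta=100d^2/k$ and $X=(I+\delta P)^{1/2}$. Then $D=\delta(k-d)$ and

$$\|X-XZ\|^2=n-k+\Delta+\delta\|P(I-Z)\|^2.$$

The choice $W=G=G_0$ has $\Delta=d^2-d$ and $P(I-Z)=0$. Since $\Delta\ge0$ always, every global minimizer satisfies

$$\Delta\le d^2\le k/400,\qquad\|P(I-Z)\|^2\le k/100.$$

The second bound gives $\mathrm{Tr}(PZ)\ge k-d-k/10\ge0.89k$.

Let $\boldsymbol\mu_j$ be the columns of $M$. Each entry of $M$ lies between the corresponding entries of $W$ and $G$, so Lemma 9 gives $\|G-M\|^2\le\Delta$. Using the lemma again,

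$$\mathrm{Tr}(PZ)\le\sum_j\|\mathbf w_j\|\,\|P\mathbf g_j\|\le\sum_j\|P\mathbf g_j\|+\sum_j\big|\|\mathbf w_j\|^2-1\big|\le\sum_j\|P\boldsymbol\mu_j\|+2\sqrt{k\Delta}.$$

Hence $\sum_j\|P\boldsymbol\mu_j\|\ge0.79k$. For any $\boldsymbol\mu\ge0$, Eq. (17) implies

$$\|P\boldsymbol\mu\|=\sqrt{m/n}\,\max_{\|\mathbf u\|=1}\sum_i\mu_i\,\mathbf u^T\widetilde{\mathbf y}_i\le\sqrt m\,\mathbf e^T\boldsymbol\mu+\frac{\|\boldsymbol\mu\|}{\sqrt{2m}}.$$

We have $\|M\|^2\le k+\sqrt{k\Delta}\le1.05k$ and $\sqrt{2m}\ge40$. Summing over the columns of $M$ gives $\sqrt m\,\mathbf e^TM\mathbf 1\ge0.76k$. Therefore $\|M\mathbf 1\|^2\ge0.57kd$, and $\nu=\|M\mathbf 1\|^2/\|M\|^2\ge d/2$. □

**Lemma 9:** For normalized $W,G\ge0$,

$$\Delta\ge\|M^TM-I\|^2,\qquad\Delta\ge\|W-G\|^2+\sum_j(\|\mathbf w_j\|^2-1)^2.$$

**Proof.** Expanding the definition,

$$\Delta=\sum_j\big(1-2\mathbf w_j^T\mathbf g_j+\|\mathbf w_j\|^2\|\mathbf g_j\|^2\big)+\sum_{j\ne\ell}(\mathbf w_j^T\mathbf w_\ell)(\mathbf g_j^T\mathbf g_\ell).$$

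We have $(M^TM)_{jj}=\mathbf w_j^T\mathbf g_j$. By the Cauchy–Schwarz inequality, $(M^TM)_{j\ell}^2\le(\mathbf w_j^T\mathbf w_\ell)(\mathbf g_j^T\mathbf g_\ell)$ for all $j,\ell$. This proves the first bound.

For the second, the $j$th term of the first sum equals $\|\mathbf w_j-\mathbf g_j\|^2+(\|\mathbf w_j\|^2-1)^2$, and the second sum is nonnegative. □

The mechanism proposed in [4] is therefore real, and its range is again set by $1/k$. A condition number of $1+o(1/k)$ forces $\nu\to1$ at the optimum, while a condition number of $1+O(1/k)$ does not.

## V. Additional Remarks

### A. Diffuse residuals

Proposition 2 involves only the spectral norm of the residual. Let $K\ge0$, let $G$ be scaled as in (R0) with $R\ne0$, and let $r=\|R\|^2/\|R\|_2^2$ be the stable rank of $R$. Step (R0) alone then gives

$$\eta\le\varepsilon+\sqrt{k\varepsilon/r}.$$

If $G$ is a global minimizer, then $\varepsilon\le\eta_k$, so the rounded clustering is within a factor $1+\sqrt{k/(r\varepsilon)}$ of optimal. Thus Cluster-NMF and hard clustering have asymptotically the same optimal error when $r\varepsilon/k\to\infty$. The residuals in Propositions 6 and 7 are at the other extreme, with rank two and rank one.

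### B. Untied factors

Let $k\ge4$, take $Y$ with $d=\lfloor\sqrt k\rfloor$, and put $X=(Y,\ \delta I)$. Choosing $XW=I$ and $G=X^T$ gives an exact Convex-NMF with at most $k$ factors. It is also an exact NMF and Semi-NMF. Yet for small $\delta>0$, Proposition 7 gives $1-\eta_k(X)\le10/d$. So none of these three models has an analogue of Theorem 1.

By Theorem 1(B), Cluster-NMF explains only a fraction $O(k^{-1/6})$ of the energy of this $X$. Tying $W$ to $G$ therefore changes the model substantially.

A Convex-NMF solution can still be tested by exchanging its factors. If $K\ge0$ and $WG^T$ is optimally scaled, with relative squared error $\varepsilon$, Proposition 2 yields a hard clustering with

$$\eta\le\varepsilon+\sqrt{2k}\,\rho/\|X\|.$$

### C. Mixed-sign data

The hypothesis $K\ge0$ cannot be dropped. On centered data, Cluster-NMF can imitate PCA. The construction is a tied version of the one given for Semi-NMF in [14].

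**Theorem 10:** (A) If $k\ge2$ and $X\mathbf z=0$ for some strictly positive $\mathbf z$, then there is $G\in\mathbb R_+^{n\times k}$ for which $XGG^T$ is a best approximation of $X$ of rank at most $k-1$.

(B) Over all real $X\neq 0$, as $k\to\infty$,

$$\sup_X\frac{1-\varepsilon_k(X)}{1-\eta_k(X)}=(1+o(1))\frac k{2\ln k}.$$

**Proof.** (A) Let $V$ contain the leading $r=\min(k-1,\operatorname{rank}X)$ right singular vectors. Choose $Q\in\mathbb R^{r\times k}$ with $QQ^T=I$ and $Q\mathbf 1=0$. For large $t$, the matrix $G=VQ+t\,\mathbf z\mathbf 1^T$ is nonnegative. Since $GG^T=VV^T+t^2k\,\mathbf z\mathbf z^T$, we have $XGG^T=XVV^T$.

(B) Appending zero rows to $X$ changes neither error, so assume that $p\ge k$. The columns of $XGG^T$ lie in a subspace of dimension $k$. If $\Pi'$ is the projection onto it, then $(1-\varepsilon(G))\|X\|^2\le\|\Pi'X\|^2$. Choose $k$ independent uniform unit vectors in this subspace. The standard estimate for the maximum of $k$ independent spherical coordinates gives

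$$\mathbb Es_i^2=(2+o(1))\frac{\ln k}k\,\|\Pi'\mathbf x_i\|^2,$$

where the $o(1)$ term depends only on $k$. Summing over $i$ proves the upper bound.

For the lower bound, let $\mathbf x$ be standard Gaussian in $\mathbb R^{k-1}$. For any $k$ unit vectors, the union bound gives

$$\mathbb E\max_j(\mathbf u_j^T\mathbf x)_+^2\le\int_0^\infty\min(1,ke^{-t/2})\,dt=2\ln k+2.$$

Let $X$ consist of a large sample together with its negatives. The law of large numbers holds uniformly in the $\mathbf u_j$, since they range over a compact set and the function being averaged is continuous and bounded by $\|\mathbf x\|^2$. Hence some such $X$ has $1-\eta_k\le(2\ln k+3)/(k-1)$. Since $X\mathbf 1=0$, part (A) gives $\varepsilon_k=0$. □

### D. Posterior probabilities

In [4], Cluster-NMF is derived from a nonnegative matrix $\Gamma$ whose rows sum to one. Its columns, with sums $n_j>0$, are rescaled to give $\mathbf g_j=\boldsymbol\gamma_j/\sqrt{n_j}$, and the row constraint is then dropped.

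Suppose instead that the constraint is kept, and let $X$ have arbitrary signs. Then $R\mathbf 1=0$. Let $\bar X$ be the centered data and let $\mathbf f_j=X\boldsymbol\gamma_j/n_j$. The ordinary K-means error of these centroids satisfies

$$\sum_i\min_j\|\mathbf x_i-\mathbf f_j\|^2\le\sum_{i,j}\Gamma_{ij}\|\mathbf x_i-\mathbf f_j\|^2=\langle X,R\rangle=\langle\bar X,R\rangle\le\|\bar X\|\,\|R\|.$$

Relative to the total variance, the hard error is at most the square root of the soft error, for every $k$. The dependence on $k$ in Theorems 5 and 10 thus comes from dropping the probability normalization.

## VI. Conclusions

For entrywise nonnegative kernels, Cluster-NMF retains a quantitative link to clustering without any orthogonality constraint. Every factorization with relative squared error $\varepsilon<1$ can be rounded efficiently. For $k\ge2$ and $\varepsilon\le1/2$, the worst-case ratio of unexplained to explained energy after rounding has order $\min\{(k\varepsilon)^{1/2},(k\varepsilon)^{1/3}\}$, and no rounding method can improve this order. The guarantee depends on both the tied factors and the sign of the kernel. For Convex-NMF with full column rank and $D\le k/4$, optimal solutions have overlap at most $1+2\sqrt D$, and the square-root growth is attained.

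The constant in Theorem 1(B) has not been optimized, and for moderate $k$ part (A) is the more useful bound. The best constants remain open, as does the behavior of Convex-NMF overlap when $D>k/4$.
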